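# On universally proper circumcenter mappings induced by projectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all finite sets of compositions of projectors that contain the identity and whose circumcenter mapping is proper for every choice of intersecting affine subspaces. Among sets of five or more operators, only those consisting of the identity and single projectors have this property. For three and four operators there are further infinite families, described by reversals and palindromes.

**2020 Mathematics Subject Classification:** Primary 47H09; Secondary 15A18, 68R15, 90C25.

**Keywords:** circumcenter mapping, palindrome, projector, properness.

## 1 Introduction

In what follows,

$$\boxed{\mathcal H\text{ is a real Hilbert space and }U_1,\dots,U_m\text{ are closed affine subspaces with a common point,}}$$

and $P_i$ is the projector onto $U_i$. The circumcenter $CC(K)$ of a finite set $K$, if it exists, is the point of $\operatorname{aff}K$ equidistant from all points of $K$. For a finite set $\mathcal S$ of operators, Bauschke, Ouyang and Wang [1] define $CC_{\mathcal S}x=CC(\{Tx\mid T\in\mathcal S\})$. They call $CC_{\mathcal S}$ *proper* if it is defined on all of $\mathcal H$.

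Building on work of Behling, Bello Cruz and Santos [3], they proved properness whenever $\mathcal S$ consists of $\mathrm{Id}$ and compositions of reflectors [1, Theorem 4.3]. For projectors the picture in [1, Section 5] is irregular. The sets
$$\{\mathrm{Id},P_1,\dots,P_m\},\qquad\{\mathrm{Id},P_1,P_2P_1\},\qquad\{\mathrm{Id},P_2,P_2P_1\}$$
always induce proper mappings, while $\{\mathrm{Id},P_2P_1,(P_2P_1)^2\}$ and $\{\mathrm{Id},P_1,P_2,P_2P_1\}$ need not. Later work extended the reflector theorem to isometries [2] and studied properness over subsets of $\mathcal H$ [8]. To our knowledge, these examples are all that is known about compositions of projectors.

*Our goal is to find every finite set of compositions of projectors that contains $\mathrm{Id}$ and induces a proper circumcenter mapping for all subspaces.*

The complete answer is Theorem 3.2. It implies that, with five or more operators, no composition of length two or more can be used. It also yields new proper mappings, such as those induced by
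$$\{\mathrm{Id},\,P_m\cdots P_1,\,P_1\cdots P_m\}\quad\text{and}\quad\{\mathrm{Id},\,P_1,\,P_1P_2P_3P_1,\,P_1P_3P_2P_1\}.$$

Palindromes are known to govern the eigenvalues of a single matrix word; see Hillar and Johnson [7] and Garbe and Wei [5]. Cimprič, Helton, Klep, McCullough and Nelson [4, Theorem 1.4] showed that prefixes $qq^*$ are the only obstruction to realness of left monomial ideals in a free $*$-algebra. Our Proposition 5.3 adapts the separation and Gram matrix method of [4, 6] to projectors. No theorem from [4–7] is needed in the proofs.

Section 2 contains the tools. In Section 3 we state the classification and prove sufficiency. Necessity is proved in Section 4 for three operators and in Section 5 for larger sets.

We close with notation. After a translation, all $U_i$ are linear. A *word* is a nonempty string over $\{1,\dots,m\}$ in which adjacent letters differ. Words are multiplied by concatenating and replacing $ii$ by $i$. For $w=i_r\cdots i_1$, set
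$$P_w=P_{i_r}\cdots P_{i_1},\quad U_w=U_{i_r}\cap\dots\cap U_{i_1},\quad w^*=i_1\cdots i_r,\quad \operatorname{lt}w=i_r,\quad\operatorname{rt}w=i_1.$$
The *edges* of $w$ are its pairs of adjacent letters, and $|w|=r-1$ is their number. If $|w|\ge1$, then $w^-$ is $w$ without its leftmost letter. Prefixes are taken on the left and suffixes on the right. The word $w$ is *closed at $i$* if $\operatorname{lt}w=\operatorname{rt}w=i$. It is a *palindrome* if $w=w^*$, or equivalently $w=q^*q$ for some word $q$. A palindrome is *nontrivial* if $|w|\geq1$.

## 2 Auxiliary results

### 2.1 Circumcenters and projectors

**Lemma 2.1.** *A finite set $K\neq\varnothing$ has a circumcenter if and only if $\|\cdot\|^2$ agrees on $K$ with an affine function. In particular:*

1. *The existence of a circumcenter passes to subsets, and survives the addition of a point outside $\operatorname{aff}K$.*
2. *A set of at most three points has a circumcenter unless it consists of three distinct collinear points.*

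*Proof.* The point $p$ is equidistant from $K$ exactly when $\|\cdot\|^2-2\langle p,\cdot\rangle$ is constant on $K$. Every affine function on $\operatorname{aff}K$ equals $2\langle p,\cdot\rangle$ plus a constant for some $p\in\operatorname{aff}K$. ∎

We use two elementary facts without further comment. First, $\|P_wx\|\ge\|x\|$ implies $x\in U_w$. Second, fix $x$ and a finite set $\mathcal T$ of words containing all suffixes of its members. Replacing $U_k$ by $\operatorname{span}\{P_tx\mid t\in\mathcal T,\ \operatorname{lt}t=k\}$ changes none of the vectors $P_tx$, $t\in\mathcal T$. Hence properness for all subspaces can be tested in finite dimensions.

### 2.2 Systems of matrices

A *system* on a Euclidean space $V$ is a family $X=(X_{kl})_{k,l=1}^m$ of linear operators with $X_{kk}=\mathrm{Id}$ and $X_{lk}=X_{kl}^*$. Set $X_w=X_{i_ri_{r-1}}\cdots X_{i_2i_1}$, with $X_w=\mathrm{Id}$ if $|w|=0$. For $\xi\in V$, write $\xi_w=X_w\xi$. The system $\varepsilon X$ is obtained by multiplying all $X_{kl}$ with $k\ne l$ by $\varepsilon$.

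Call $X$ *admissible* if the block matrix $(X_{kl})$ is positive definite. Then $X_{kl}=E_k^*E_l$ for isometries $E_k\colon V\to V^m$, and the subspaces $U_k=E_kV$ satisfy
$$P_w=E_{\operatorname{lt}w}X_wE_{\operatorname{rt}w}^*.\tag{2.1}$$
In this model $\|P_w\|<1$ when $|w|\ge1$, and the vectors $E_k^*x$ can be prescribed independently. The system $\varepsilon X$ is admissible for small $\varepsilon$.

A pair $(X,\xi)$ is *free* for a set of words if $\xi$ and the vectors $\xi_t$, where $t$ runs through the suffixes of these words with $|t|\ge1$, are linearly independent.

**Lemma 2.2.** *For every $N$ there is a space $V$ on which an open dense set of pairs is free for all words with at most $N$ edges.*

*Proof.* We use the standard truncated Fock space. Its orthonormal basis consists of the strings of at most $N$ ordered pairs of letters. Let $L_{kl}$ prepend the pair $kl$, killing strings of length $N$. Put $X_{kl}=L_{kl}+L_{lk}^*$ for $k\neq l$, and let $\xi$ be the empty string. Then $\xi_t$ is the string of edges of $t$ plus a combination of shorter strings, so this pair is free. Freeness is the nonvanishing of a polynomial. ∎

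**Lemma 2.3.** *Let $\mathcal L$ be a finite set of words with at least one edge, none a suffix of another, and let $\mathcal T$ be the set of their suffixes. Let $(X,\xi)$ be free for $\mathcal L$. For $s\in\mathcal L$ with leftmost edge $kl$, let $\delta_s$ be orthogonal to*
$$A_s=\operatorname{span}\{\xi_t\mid t\in\mathcal T,\ \operatorname{lt}t=k,\ lt\in\mathcal T\}.$$
*Then there is a system $X'$ with $X'_s\xi=\xi_s+\delta_s$ for all $s\in\mathcal L$. The difference $X'-X$ is linear in $(\delta_s)$ and involves only these leftmost edges and their reverses.*

*Proof.* Choose $\eta_s$ with $\langle\eta_s,\xi_{s^-}\rangle=1$ and orthogonal to the other independent vectors. For each $s$, add $\langle\eta_s,\cdot\rangle\delta_s$ to $X_{kl}$ and its adjoint to $X_{lk}$. Among the steps $\xi_{t^-}\mapsto\xi_t$ with $t\in\mathcal T$, the first change affects only $t=s$. The second affects none, because $\delta_s\perp A_s$. ∎

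Given distinct letters $i,j$, we sometimes call $ij$ and $ji$ *inner* edges and all others *outer*. The *degree* of a word is then its number of outer edges. If $\|X_{ij}\|<1$, then $X$ becomes admissible once its outer edges are multiplied by a small number.

**Corollary 2.4.** *In Lemma 2.3, suppose that the leftmost edges are outer. Let $c$ and $z_s$, $s\in\mathcal L$, be real numbers, and let $\zeta$ be a new unit vector. There is a system $X'$ on $V\oplus\mathbb R\zeta$ with $X'_{ij}=X_{ij}\oplus c$ and $X'_s\xi=\xi_s+z_s\zeta$ for all $s\in\mathcal L$.*

*Proof.* Extend the inner edges by $c$ and the outer edges by $0$, and take $\delta_s=z_s\zeta$. ∎

We also need one explicit system on $\mathbb R^2$. Let $L=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and
$$Z_{kl}=L^{3k}(L^*)^{3l}\qquad(k\neq l).$$
It is classical that $L$ and $L^*$ generate a free monoid, so $Z_w$ determines $w$ when $|w|\ge1$. Also $\det Z_w=1$ and $Z_w\equiv\mathrm{Id}\pmod 3$. Therefore
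$$f\ne f^*\quad\Longrightarrow\quad Z_f-Z_f^*=\kappa J\ \text{ with }|\kappa|\ge3.\tag{2.2}$$

## 3 Universally proper circumcenter mappings

### 3.1 The classification

**Definition 3.1.** A finite set $W$ of words is *universal* if the circumcenter mapping induced by $\{\mathrm{Id}\}\cup\{P_w\mid w\in W\}$ is proper for all $\mathcal H$ and all $U_1,\dots,U_m$.

Two distinct words are *twins at $j$* if they have the form $pf,\ pf^*$ or the form $fp,\ f^*p$, where $f$ and $p$ are closed at $j$ and $p$ is a palindrome (possibly $p=j$).

Twins have at least three edges, and they have the same unoriented edges with the same multiplicities. Subsets of universal sets are universal.

**Theorem 3.2.** *A finite set $W$ of words is universal if and only if one of the following holds.*

**(i)** *$W$ consists of single letters, or $\operatorname{card}W\le1$.*

**(ii)** *$W=\{u,v\}$, there is a letter $i$ with $\operatorname{lt}u=\operatorname{lt}v=i$ or $\operatorname{rt}u=\operatorname{rt}v=i$, and the words $iui$ and $ivi$ are equal, or are twins, or one of them is $i$.*

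**(iii)** *$W=\{(ij)^aw,\ (ji)^bw^*\}$ or $W=\{w(ij)^a,\ w^*(ji)^b\}$, where $\operatorname{lt}w=i\ne j=\operatorname{rt}w$, and $a,b\ge0$ satisfy $|a-b|\le1$.*

**(iv)** *There are twins $u,v$ at $j$ such that one of the following holds.*

- **(a)** *$W=\{j,u,v\}$ or $W=\{u^-,u,v\}$.*
- **(b)** *$W=\{j,u^-,v^-\}$, and $u,v$ have a common nontrivial palindromic prefix.*
- **(c)** *$W=\{u,u^-,v^-\}$ with $\operatorname{lt}u^-=\operatorname{lt}v^-=i$, and either $u,v$ have a common nontrivial palindromic prefix or one of them has the prefix $jij$.*

**Corollary 3.3.** *A universal set of four or more words consists of single letters. If $m=2$, this already holds for three words.*

The second statement holds because every closed word in two letters is a palindrome, so there are no twins.

**Example 3.4.** Let $m\geq2$ and $T=P_m\cdots P_1$.

1. The set $\{\mathrm{Id},T,T^*\}$ always induces a proper mapping, whereas $\{\mathrm{Id},T,T^2\}$ does not.
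2. The projector analogue $\{\mathrm{Id},P_1,P_2P_1,\dots,T\}$ of the circumcentered-reflection method always induces a proper mapping if and only if $m=2$.
3. For $a,b\geq1$, the set $\{\mathrm{Id},(P_1P_2)^a,(P_2P_1)^b\}$ always induces a proper mapping if and only if $|a-b|\le1$.

### 3.2 Proper circumcenter mappings

**Lemma 3.5.** *Let $\lambda\in\mathbb R$.*

1. *If $S$ is self-adjoint, $0\le S\le\mathrm{Id}$, and $x=S(\lambda P_f+(1-\lambda)P_f^*)x$, then $x\in U_f$ and $Sx=x$.*
2. *If $u,v$ are twins and $x=\lambda P_ux+(1-\lambda)P_vx$, then $x\in U_u=U_v$.*

*Proof.* 1: Put $y=(\lambda P_f+(1-\lambda)P_f^*)x$. Then
$$\|x\|^2=\langle S^2y,y\rangle\le\langle Sy,y\rangle=\langle x,P_fx\rangle.$$
Hence $x\in U_f$, and so $y=x$.

2: For $pf,\ pf^*$, take $S=P_p$ in part 1. For $fp,\ f^*p$, the vector $P_px$ satisfies the equation of part 1 with $S=P_p$. Thus $P_px\in U_f$, and the equation for $x$ gives $x=P_px$. ∎

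**Proposition 3.6.** *The sets in (i), (ii) and (iii) are universal.*

*Proof.* (i): Two points always have a circumcenter. The case of single letters is [1, Corollary 5.2]; indeed, $x$ and all $P_ix$ lie on the sphere with diameter $[0,x]$.

For $W=\{u,v\}$, Lemma 2.1 reduces the task to showing that
$$x=\lambda P_ux+(1-\lambda)P_vx,\qquad\lambda\notin\{0,1\},\tag{3.1}$$
forces $P_ux=P_vx$.

(ii): The vector $y=P_ix$ satisfies $P_uy=P_ux$, $P_vy=P_vx$, and $y=\lambda P_{iui}y+(1-\lambda)P_{ivi}y$. Each of the three alternatives gives $y\in U_u\cap U_v$, by Lemma 3.5 in the case of twins. Hence $P_ux=y=P_vx$.

(iii): Let $u=(ij)^aw$ and $v=(ji)^bw^*$, where by symmetry $a\ge b$. We show that (3.1) implies $x\in U_w$. Write $P=P_i$, $Q=P_j$, $T=P_w$ and $S=(P+Q-\mathrm{Id})^2$. Then $0\le S\le \mathrm{Id}$, $SP=PS=PQP$ and $SQ=QS=QPQ$. So $P_u=S^aT$ and $P_v=S^bT^*$. If $a=b$, Lemma 3.5 applies.

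Let $a=b+1$. For $p\in U_i$ and $q\in U_j$, put $y=Sp+q$ and $p'=Qp$. Since $Py=P(p'+q)$ and $Qy=Sp'+q$, expansion gives
$$2\langle y,p+q\rangle-\|Py\|^2-\|Qy\|^2=\langle(\mathrm{Id}-S)(p'+q),p'+q\rangle+\langle(\mathrm{Id}-S^2)p',p'\rangle\ge0.$$
Take $p=\lambda S^{b/2}Tx$ and $q=(1-\lambda)S^{b/2}T^*x$. Then $x=S^{b/2}y$ and $\langle y,p+q\rangle=\langle x,Tx\rangle$. Consequently
$$2\langle Px,TQx\rangle\ge\|Px\|^2+\|Qx\|^2,$$
that is, $\|Px-TQx\|^2\le\|TQx\|^2-\|Qx\|^2$. Hence $Qx\in U_w$ and $Px=Qx$. Now (3.1) gives $x=Qx\in U_w$.

The second form in (iii) is the reversal of the first, and we may assume $\dim\mathcal H<\infty$. We have shown that $\mathrm{Id}-\lambda P_u-(1-\lambda)P_v$ has kernel $U_w$. The kernel of its adjoint contains $U_w$ and has the same dimension, so it also equals $U_w$. ∎

**Proposition 3.7.** *The sets in (iv) are universal.*

*Proof.* Let $y=P_jx$. Then $P_wx=P_wy$ for all $w\in W$. If $y\in U_u$, the only points are $x$ and $y$. Otherwise Lemma 3.5 gives
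$$y\notin\Lambda:=\operatorname{aff}\{P_uy,P_vy\}.$$
Put $z=P_{u^-}y$ and $z'=P_{v^-}y$, so that $P_jz=P_uy$ and $P_jz'=P_vy$.

If $u,v$ have a common nontrivial prefix $q^*q$, then
$$P_jz=P_jz'\quad\Longrightarrow\quad z=z'.\tag{3.2}$$
Indeed, for some $\delta$ we have $z-z'=P_{(q^*)^-}P_q\delta$ and $P_j(z-z')=P_q^*P_q\delta$. We now apply Lemma 2.1 in each case.

*The set $\{j,u,v\}$.* The points $y,P_uy,P_vy$ lie in $U_j$ and have a circumcenter. Either $x=y$ or $x\notin U_j$.

*The set $\{j,u^-,v^-\}$.* By (3.2), $P_j$ maps the distinct points among $y,z,z'$ to affinely independent points. So they have a circumcenter, and $P_j$ is injective on their affine hull. Since $P_jx=P_jy$, either $x=y$ or $x$ lies outside this hull.

*The remaining two sets.* Here $P_j$ maps the points $P_wx$, $w\in W$, into $\Lambda$. Thus $x$ is outside their affine hull, and it suffices to show that they are not three distinct collinear points. For $\{u^-,u,v\}$ this holds because $z=P_uy$ or $z\notin U_j$.

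For $\{u,u^-,v^-\}$, suppose that $p=P_jz$, $z$ and $z'$ are distinct and collinear. Then $p\in U_i\cap U_j$, and both $z-p$ and $z'-p$ lie in $U_i\cap U_j^\perp$. In particular $P_jz=P_jz'$, which is impossible when (3.2) holds. If $u$ has the prefix $jij$, then $z=P_iy'$ with $y'\in U_j$. Hence $\|z-p\|^2=\langle z-p,y'\rangle=0$, a contradiction. The same argument applies to $z'$ if $v$ has this prefix. ∎

## 4 Improper circumcenter mappings induced by three operators

In this section $\{u,v\}$ is universal, $u\ne v$, and $|u|+|v|\geq1$. Set
$$\Delta(\lambda)=\det\big(\mathrm{Id}-\lambda P_u-(1-\lambda)P_v\big).$$
If $\|P_v\|<1$ and $\lambda\notin\{0,1\}$, a nonzero solution of (3.1) produces three distinct collinear points. So $\Delta(\lambda)\ne0$. If $|u|,|v|\ge1$, then $\Delta>0$ on $[0,1]$ for every admissible system, and hence
$$\Delta>0\ \text{ on }\mathbb R\ \text{ for every admissible system.}\tag{4.1}$$

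**Lemma 4.1.** *Either $\operatorname{lt}u=\operatorname{lt}v$, or $\operatorname{rt}u=\operatorname{rt}v$, or $\operatorname{lt}u=\operatorname{rt}v\ne\operatorname{rt}u=\operatorname{lt}v$.*

*Proof.* Suppose not, and assume $|v|\ge1$. We can choose distinct angles $\theta_k\in\,]0,\pi/2[$ with $\theta_{\operatorname{lt}u}<\theta_{\operatorname{lt}v}$ and $\theta_{\operatorname{rt}u}<\theta_{\operatorname{rt}v}$. Let $U_k\subset\mathbb R^2$ be the line at angle $\theta_k$. The coefficient of $\lambda^2$ in $\Delta$ is a product of positive cosines times
$$-\sin(\theta_{\operatorname{lt}v}-\theta_{\operatorname{lt}u})\sin(\theta_{\operatorname{rt}v}-\theta_{\operatorname{rt}u})<0.$$
Since $\Delta(0)>0$, there is a negative root, a contradiction. ∎

### 4.1 Words with a common end

Suppose that $u$ and $v$ share the left letter $i$ or the right letter $i$. By (2.1) and the identity $\det(\mathrm{Id}-AB)=\det(\mathrm{Id}-BA)$,
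$$\Delta(\lambda)=\det\big(\mathrm{Id}-\lambda X_{iui}-(1-\lambda)X_{ivi}\big).$$
The next result, applied to $iui$ and $ivi$, therefore shows that Theorem 3.2(ii) holds.

**Proposition 4.2.** *Let $u\ne v$ be closed at $i$, with $|u|,|v|\ge1$, and assume (4.1). Let $g$ and $h$ be their longest common prefix and suffix. Then*
$$u=gfh,\qquad v=gf^*h,\qquad hg\text{ is a palindrome}\tag{4.2}$$
*for some word $f$. In particular, $u$ and $v$ are twins.*

*Proof.* For the scalar system with all edges equal to a small $\varepsilon>0$, the function $\Delta$ is affine. It must be constant, so $|u|=|v|=:n$.

Write $u=gfh$ and $v=gf'h$. The words $f,f'$ have the same end letters, but different leftmost edges and different rightmost edges. Put $b=hg$, $s=fb$ and $s'=f'b$. Then
$$\Delta(\lambda)=\det\big(\mathrm{Id}-\lambda X_s-(1-\lambda)X_{s'}\big).$$

Suppose that $f'\ne f^*$. By Lemma 2.2, $X_f+X_f^*\ne X_{f'}+X_{f'}^*$ for generic $X$ on a suitable space, and $X_b$ is generically invertible. So there is a pair $(X,\xi)$, free for $\{s,s'\}$, with
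$$\alpha:=\langle\xi_s-\xi_{s'},\xi_b\rangle\ne0,\qquad\beta:=\langle\xi,\xi_b\rangle\ne0.$$
The only suffix with two different one-letter extensions among the suffixes of $s,s'$ is $b$. Since the leftmost edges of $s,s'$ differ, $A_s\cap A_{s'}\subseteq\mathbb R\xi_b$. Hence $A_s^\perp+A_{s'}^\perp\supseteq\xi_b^\perp$.

Choose $\mu=\mu(\varepsilon)$ so that $\xi-\mu\xi_s-(\varepsilon^n-\mu)\xi_{s'}\perp\xi_b$. Then $\mu\to\beta/\alpha\neq0$ as $\varepsilon\to0$. Thus there are bounded $\delta_s\perp A_s$ and $\delta_{s'}\perp A_{s'}$ with
$$\xi=\mu(\xi_s+\delta_s)+(\varepsilon^n-\mu)(\xi_{s'}+\delta_{s'}).$$
The systems $X'$ of Lemma 2.3 stay bounded, so $\varepsilon X'$ is admissible for small $\varepsilon$. For this system $\Delta(\mu\varepsilon^{-n})=0$, a contradiction. Hence $f'=f^*$.

Suppose next that $b\neq b^*$. By (2.2), $Z_s-Z_{s'}=\kappa JZ_b$ with $\kappa\ne0$, and $JZ_b$ has determinant $1$ and trace of modulus at least $3$. Its eigenvalues are therefore real, distinct and nonzero. So $\det(\mathrm{Id}-\mu\kappa JZ_b)<0$ for some $\mu$. This number is the limit of $\Delta(\mu\varepsilon^{-n})$ for the systems $\varepsilon Z$, again a contradiction. This proves (4.2).

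Finally, if $|g|\ge|h|$, then $g=ph^*$ with $p$ a palindrome, so $u=p(h^*fh)$ and $v=p(h^*fh)^*$. The case $|h|\geq|g|$ is symmetric. ∎

Since twins form a universal pair by Proposition 3.6, *every pair of twins satisfies* (4.2).

### 4.2 Words with crossed ends

**Proposition 4.3.** *If $\operatorname{lt}u=\operatorname{rt}v=i$ and $\operatorname{rt}u=\operatorname{lt}v=j\ne i$, then Theorem 3.2(iii) holds.*

*Proof.* Let $ij$ and $ji$ be the inner edges. Put $C=X_{ij}$ and $G=\left(\begin{smallmatrix}\mathrm{Id}&C\\C^*&\mathrm{Id}\end{smallmatrix}\right)$. By (2.1),
$$\Delta(\lambda)=\det\left(\mathrm{Id}-\begin{pmatrix}0&\lambda X_u\\(1-\lambda)X_v&0\end{pmatrix}G\right).$$

*Step 1: lengths and degrees.* For scalar systems,
$$\Delta(\lambda)=1-C\big(\lambda X_u+(1-\lambda)X_v\big)-\lambda(1-\lambda)(1-C^2)X_uX_v.$$
Taking all edges equal to a small negative number shows that $|u|+|v|$ is even, since otherwise the leading coefficient is negative.

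For edges in $]0,1[$, we have $\Delta(2/(CX_u))\to-1$ as $X_v/(C^2X_u)\to0$. Letting all edges equal $\varepsilon\to0$ excludes $|v|\ge|u|+3$. Fixing $C$ and letting the outer edges equal $\varepsilon\to0$ excludes $\deg v>\deg u$. By symmetry,
$$|u|-|v|\in\{0,\pm2\},\qquad\deg u=\deg v=:N.\tag{4.3}$$
If $N=0$, then (iii) holds with $w=ij$. Otherwise write $u=\alpha w\beta$ and $v=\alpha'w'\beta'$. Here $\alpha,\beta,\alpha',\beta'$ have only inner edges, while the two extreme edges of $w$ and of $w'$ are outer. Note that $|w|,|w'|\geq2$.

*Step 2: two necessary conditions.* Let $\|C\|<1$. Multiply the outer edges by $\varepsilon$, put $\lambda=\mu\varepsilon^{-N}$, and let $\varepsilon\to0$. This gives
$$\det(\mathrm{Id}-\mu MG)\ge0\quad(\mu\in\mathbb R),\qquad M=\begin{pmatrix}0&X_u\\-X_v&0\end{pmatrix}.$$
If all $X_{kl}$ are invertible, letting $\mu\to\infty$ shows $\det M>0$. Hence $\det(G-\nu M^{-1})\ge0$ for all real $\nu$. Pass to the system $Y_{kl}=(X_{kl}^*)^{-1}$ and transpose. By continuity,
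$$\det(G-\nu K)\ge0\quad(\nu\in\mathbb R),\qquad K=\begin{pmatrix}0&Y_u\\-Y_v&0\end{pmatrix},$$
for every system $Y$ with $Y_{ij}=(C^*)^{-1}$ and $\|C\|\le1$.

Call $Y$ *special* if $V=\mathbb Re\oplus V_0$ with $\|e\|=1$, and $Y_{ij}=1\oplus Y^0$, where all singular values of $Y^0$ exceed $1$. Then $G\ge0$ has kernel spanned by $\hat e=(e,-e)$. By the Schur complement formula, for small $\nu$ the determinant $\det(G-\nu K)$ is a positive multiple of
$$-\nu\langle K\hat e,\hat e\rangle-\nu^2\langle G^\dagger K\hat e,K^*\hat e\rangle+O(\nu^3),$$
where $G^\dagger$ is the Moore–Penrose inverse. So every special system satisfies
$$\langle Y_we,e\rangle=\langle Y_{w'}e,e\rangle,\qquad\Phi:=\big\langle G^\dagger(Y_ue,Y_ve),\,(Y_v^*e,Y_u^*e)\big\rangle\ge0.\tag{4.4}$$

*Step 3: $w'\in\{w,w^*\}$.* Take a pair $(X,\xi)$ on some $V_0$ that is free for all words with at most $|u|+|v|$ edges. By density and scaling, we may assume that the singular values of $X_{ij}$ exceed $1$. Given vectors $\eta_{kl}\in V_0$, define a special system by
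$$Y_{ij}=1\oplus X_{ij},\qquad Y_{kl}=\begin{pmatrix}0&\varepsilon\eta_{lk}^*\\\varepsilon\eta_{kl}&X_{kl}\end{pmatrix}\quad(kl\text{ outer}).$$
Let $kl$ and $k'l'$ be the leftmost and rightmost edges of $w$, and let $w^\circ$ be $w$ without its two end letters. Then
$$\langle Y_we,e\rangle=\varepsilon^2\langle\eta_{lk},X_{w^\circ}\eta_{k'l'}\rangle+O(\varepsilon^4).$$
If $lk\ne k'l'$, this quadratic form in the $\eta$'s determines the two edges and $X_{w^\circ}$, up to simultaneous reversal. If $lk=k'l'$, it determines that edge and $X_{w^\circ}+X_{w^\circ}^*$. By freeness it determines $\{w,w^*\}$ in both cases. So (4.4) gives $w'\in\{w,w^*\}$.

*Step 4: $w'=w^*$.* Suppose that $w'=w\ne w^*$. Choose $\eta_{kl}=X_{kl}\xi$ above. Then $Y_se=\varepsilon\xi_s+O(\varepsilon^2)$ for all suffixes $s$ of $w$ or $w^*$ with $|s|\geq1$. Hence $(Y,e)$ is free for $\{w,w^*\}$ when $\varepsilon\neq0$ is small.

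Let $0<c<1$ and $R>0$. By Corollary 2.4, we may replace $Y_{ij}$ by $Y_{ij}\oplus c^{-1}$, while adding $R\zeta$ to $Y_we$ and $-R\zeta$ to $Y_{w^*}e$. The new system is special, and $\Phi$ decreases by
$$R^2\,\frac{c^{-|\alpha|-|\beta'|}+c^{-|\alpha'|-|\beta|}-c^{1-|\alpha'|-|\beta'|}-c^{1-|\alpha|-|\beta|}}{1-c^2}.$$
The fraction tends to $1$ as $c\to1$. So $\Phi<0$ for suitable $c$ and $R$, contradicting (4.4).

Thus $u=\alpha w\beta$ and $v^*=\beta'^*w\alpha'^*$. On each side, absorb the shorter of the two alternating words into $w$. This gives
$$u=(ij)^{a_1}w(ij)^{b_1},\qquad v^*=(ij)^{a_2}w(ij)^{b_2},$$
with $\operatorname{lt}w=i$, $\operatorname{rt}w=j$ and $a_1a_2=b_1b_2=0$. By (4.3), $|a_1+b_1-a_2-b_2|\le1$. Hence $b_1=a_2=0$ or $a_1=b_2=0$, and these are the two forms in (iii). ∎

## 5 More improper circumcenter mappings

### 5.1 Reduction to twins

Write $s\sim t$ if $s$ and $t$ have the same left letter, the same right letter, and the same unoriented edges with multiplicities.

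**Lemma 5.1.** *If $\{u,v,w\}$ is universal and its three words are pairwise inequivalent, then they are single letters.*

*Proof.* Let $\mathcal H=\mathbb C$, $x=1$, and let $U_k$ be the line at angle $\varepsilon\theta_k$. Then $z_s=P_sx$ has argument $\varepsilon\theta_{\operatorname{lt}s}$ and modulus $1-\varepsilon^2F_s/2+O(\varepsilon^4)$, where
$$F_s=\theta_{\operatorname{rt}s}^2+\sum_{\text{edges }kl\text{ of }s}(\theta_k-\theta_l)^2.$$
The form $F_s$ determines the edges of $s$ and $\operatorname{rt}s$, and then $\operatorname{lt}s$ by parity. So inequivalent words have different forms.

The points $1,z_u,z_v,z_w$ lie on a circle. Hence the three rows $(\operatorname{Im}z_s,\ |z_s-1|^2,\ 1-|z_s|^2)$ are linearly dependent. Rescale the columns and let $\varepsilon\to0$. It follows that the matrix with rows $(\theta_{\operatorname{lt}s},\theta_{\operatorname{lt}s}^2,F_s)$ is singular for all $\theta$.

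If all three left letters coincide, then $z_u,z_v,z_w$ are distinct and collinear for suitable angles, which is impossible. If $\operatorname{lt}u=\operatorname{lt}v=i\ne j=\operatorname{lt}w$, the determinant is $\pm(F_u-F_v)\theta_i\theta_j(\theta_i-\theta_j)\not\equiv0$. So the left letters are distinct. Setting $\theta_{\operatorname{lt}u}=0$ now shows that $F_u$ vanishes on this hyperplane. Thus $u$ is a single letter, and so are $v$ and $w$. ∎

**Proposition 5.2.** *Let $W$ be universal, with $\operatorname{card}W\ge3$, and suppose that it does not consist of single letters. Then, for some twins $u,v$ at a letter $j$, the set $W$ is one of*
$$\{j,u,v\},\qquad\{u^-,u,v\},\qquad\{j,u^-,v^-\},\qquad\{u,u^-,v^-\}.$$
*In the last two cases $\operatorname{lt}u^-=\operatorname{lt}v^-$.*

*Proof.* By Lemma 5.1, $W$ meets at most two equivalence classes. So it contains distinct words $s\sim t$. Let $j=\operatorname{rt}s$, $u=js$ and $v=jt$. By Section 4.1, $u$ and $v$ are twins. Put $n=|u|\ge3$.

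By (2.2), $\det(Z_s-Z_t)=\det(Z_u-Z_v)\ge9$. Hence
$$\operatorname{tr}(Z_s^{-1}Z_t)=2-\det(Z_s-Z_t)\le-7,$$
and $Z_t\xi=\tau Z_s\xi$ for some $\xi\ne0$ and $\tau<0$. In the model of $\varepsilon Z$, choose $x$ with $E_j^*x=\xi$ and $E_k^*x=0$ for $k\ne j$. Then
$$P_tx=\tau P_sx\ne0.\tag{5.1}$$
A word $w\in W$ with $\operatorname{rt}w\ne j$ would contribute the third collinear point $P_wx=0$. So all words in $W$ have right letter $j$.

Suppose that $w\in W$ and $jw\notin\{j,u,v\}$. By Section 4.1, $|jw|=n$. We claim that $Z_u\xi'$, $Z_v\xi'$, $Z_{jw}\xi'$ are affinely independent for some $\xi'$. Otherwise every nonzero vector is an eigenvector of $(Z_v-Z_u)^{-1}(Z_{jw}-Z_u)$, so $Z_{jw}=Z_u+\sigma(Z_v-Z_u)$ for a scalar $\sigma$. The equation $\det(Z_u+\sigma(Z_v-Z_u))=1$ is quadratic with roots $0$ and $1$. This forces $jw\in\{u,v\}$, proving the claim.

We can therefore write
$$\varepsilon^{-n}\xi'=aZ_u\xi'+bZ_v\xi'+cZ_{jw}\xi',\qquad a+b+c=1,\qquad a,b,c=O(\varepsilon^{-n}).$$
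In the model of $\varepsilon Z$, let $y=E_j\xi'$ and $x'=aP_sy+bP_ty+cP_wy$. Then $P_jx'=y$, so $x'=aP_sx'+bP_tx'+cP_wx'$. The words $s,t,w$ have at least $n-1$ edges, and Lemma 2.1 gives
$$\|\xi'\|^2\le\|x'\|^2=a\|P_sy\|^2+b\|P_ty\|^2+c\|P_wy\|^2=O(\varepsilon^{n-2}).$$
This is false for small $\varepsilon$.

Hence $W\subseteq\{j\}\cup\{u,v\}\cup\{u^-,v^-\}$, and words in different parts are inequivalent. Since $W$ meets at most two classes, it remains only to exclude $W=\{u,v,u^-,v^-\}$ with $u^-\sim v^-$.

Apply (5.1) with $s=u^-$ and $t=v^-$, and put $z=P_sx$. An affine function that agrees with $\|\cdot\|^2$ at $z$ and $\tau z$ takes the value $-\tau\|z\|^2$ at $0$. If it also agrees at $P_jz$ and $\tau P_jz$, this value equals $-\tau\|P_jz\|^2$. But $\|P_jz\|<\|z\|$, which contradicts Lemma 2.1. ∎

### 5.2 The prefix conditions

For convenience, the twins are now called $ju$ and $jv$.

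**Proposition 5.3.** *Let $ju,jv$ be twins at $j$, with $\operatorname{lt}u=\operatorname{lt}v=i\ne j$, that have no common nontrivial palindromic prefix. Then:*

- **(a)** *$\{j,u,v\}$ is not universal.*
- **(b)** *If neither $u$ nor $v$ has the prefix $ij$, then $\{ju,u,v\}$ is not universal.*

*Proof.* In (a), regard all edges as outer. In (b), let $ij$ and $ji$ be inner. In both cases the leftmost edges of $u,v$ are outer, and $\deg u=\deg v=:N$.

Let $\mathcal T$ be the set of suffixes of $u$ and $v$. Define two spaces of formal linear combinations of words. The first is
$$\mathcal Q_1=\operatorname{span}\{it\mid t\in\mathcal T,\ \operatorname{lt}t=j\}.$$
The second is $\mathcal Q_2=\{0\}$ in (a), and in (b) it is
$$\mathcal Q_2=\operatorname{span}\big(\{u-v\}\cup\{is-ijs\mid s,js\in\mathcal T,\ \operatorname{lt}s\ne j\}\big).$$
Extend $w\mapsto\xi_w$ linearly. For $q=(q_1,q_2)\in\mathcal Q_1\times\mathcal Q_2$, put
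$$\Psi_q(X,\xi)=\langle\xi_{q_1},\xi_u-\xi_v\rangle+\langle\xi_{q_2},\xi_u+\xi_v\rangle.$$

**Claim.** *If $\Psi_q\ge0$ for all admissible $X$ and all $\xi$, then $\Psi_q=0$ for all of them.*

*The Claim implies the proposition.* The linear functionals $q\mapsto\Psi_q(X,\xi)$ with $X$ admissible form a convex cone, because we may take direct sums and scale $\xi$. By the Claim and finite-dimensional separation, this cone is a linear subspace. Start with an admissible pair for which $\xi_u\ne\xi_v$, and add a direct summand with the opposite functional. We obtain an admissible pair with $\xi_u\ne\xi_v$ and $\Psi_q=0$ for all $q$.

In its model, put $x=E_j\xi$ and $d=P_ux-P_vx\ne0$. Then $d$ is orthogonal to
$$U'=\operatorname{span}\{P_tx\mid t\in\mathcal T,\ \operatorname{lt}t=j\},$$
a subspace of $U_j$ that contains $x$.

In (a), replace $U_j$ by $U'$. The points associated with $x+\sigma d$ are $x+\sigma d$, $x$, $P_ux$ and $P_vx$. By Lemma 2.1, properness would give
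$$\|x+\sigma d\|^2=\|x\|^2+\sigma\big(\|P_ux\|^2-\|P_vx\|^2\big)\quad\text{for all }\sigma,$$
which is absurd.

In (b), the midpoint $y=(P_ux+P_vx)/2$ is orthogonal to $d$, and to $P_sx-P_{js}x$ whenever $s,js\in\mathcal T$. Replace $U_j$ by $U'+\mathbb Ry$. The vectors $P_tx$, $t\in\mathcal T$, are unchanged, and now $P_{ju}x=y$. So we have three distinct collinear points.

*Proof of the Claim.* Suppose that it fails. Both spaces $\mathcal Q_1,\mathcal Q_2$ are spanned by elements that are homogeneous with respect to the degree. Multiply the outer edges by $\varepsilon$ and keep the lowest term in $\varepsilon$ that is not identically zero. We may then assume that $q$ is homogeneous of degree $k\le N$, and that $\Psi_q$ is nonnegative and not identically zero on all systems (with $\|X_{ij}\|<1$ in (b)). Changing the sign of the outer edges shows that $k+N=2D$ is even.

Suppose that $k=N$. In (a), at most one of $u,v$ lies in $\mathcal Q_1$, since $jij$ is not a common prefix of $ju,jv$. In (b), $q_1=0$. So $\Psi_q$ is a multiple of $\langle\xi_u,\xi_u-\xi_v\rangle$, of $\langle\xi_v,\xi_u-\xi_v\rangle$, or of $\|\xi_u\|^2-\|\xi_v\|^2$. Each takes both signs by Corollary 2.4. Hence $k<N$ and $1\le D<N$.

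Write $q_2+q_1=\sum_ta_tt$ and $q_2-q_1=\sum_tb_tt$. Factor
$$u=g\pi u',\qquad v=g'\pi'v'.$$
Here $g,g'$ are the shortest prefixes of degree $N-D$, the words $u',v'$ are the shortest suffixes of degree $D$, and $\pi,\pi'$ have only inner edges. Then
$$\Psi_q=\sum_ta_t\langle\xi_{g^*t},X_\pi\xi_{u'}\rangle+\sum_tb_t\langle\xi_{g'^*t},X_{\pi'}\xi_{v'}\rangle.$$
The words $u'$, $v'$, $g^*t$, $g'^*t$ have degree $D$ and an outer leftmost edge. Thus none is a proper suffix of another. Apply Corollary 2.4 to them with coefficients $Rz_s$, and let $R\to\infty$. For $0<c\le1$ we obtain
$$Q_c(z):=c^{|\pi|}z_{u'}A(z)+c^{|\pi'|}z_{v'}B(z)\ge0,\qquad A=\sum_ta_tz_{g^*t},\quad B=\sum_tb_tz_{g'^*t}.$$
The extreme edges of $g$ and $g'$ are outer and their degrees agree. Therefore
$$\text{if $A$ and $B$ share a variable, then }g=g'.\tag{5.2}$$

The nonnegative form $Q_1$ vanishes when $z_{u'}=z_{v'}=0$, so it depends only on these variables. It also vanishes at $z=(1,\dots,1)$, because the coefficients of $q_2$ sum to zero. Hence
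$$Q_1=\gamma(z_{u'}-z_{v'})^2\quad\text{with }\gamma\ge0.$$
If $u'=v'$, then $A=-B\ne0$. So $g=g'$, and $|u|=|v|$ forces $u=v$, which is false. Thus $u'\ne v'$, and for some real $\sigma$,
$$A=\gamma z_{u'}+\sigma z_{v'},\qquad B=-(2\gamma+\sigma)z_{u'}+\gamma z_{v'}.$$

If $\gamma=0$, then $\sigma\ne0$, and $Q_c\ge0$ forces $|\pi|=|\pi'|$. Since $\operatorname{lt}\pi=\operatorname{rt}g=\operatorname{lt}v'=\operatorname{rt}\pi'$, we get $\pi'=\pi^*$. But then
$$\Psi_q=\sigma\big(\langle\xi_{v'},X_\pi\xi_{u'}\rangle-\langle\xi_{u'},X_\pi^*\xi_{v'}\rangle\big)\equiv0,$$
a contradiction.

So we may normalize $\gamma=1$. By (5.2), $g=g'$, and there are words $t\ne t'$ with
$$u=g\pi g^*t,\qquad v=g\pi'g^*t',\qquad 2q_1=(3+\sigma)t+(\sigma-1)t',\qquad 2q_2=(1+\sigma)(t'-t).$$
The words $\pi,\pi'$ are closed and have only inner edges, so they are palindromes with an even number of edges. Recall that every word occurring in $q_1$ has the prefix $ij$.

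*Case 1: $\sigma=-1$.* Here
$$Q_c=(c^{|\pi|}z_{u'}-c^{|\pi'|}z_{v'})(z_{u'}-z_{v'}),$$
so $\pi=\pi'$. Both $t$ and $t'$ occur in $q_1$. Hence $jg\pi g^*j$ is a common palindromic prefix of $ju$ and $jv$, a contradiction.

*Case 2: $\sigma\ne-1$.* We are in (b), and $t'-t$ is a combination of elements $is-ijs$. So $t$ and $t'$ agree after their maximal prefixes in the letters $i,j$ are deleted. Since $|u|=|v|$, after possibly interchanging $u$ and $v$ we have
$$t'=(ij)^\rho t,\qquad|\pi|=|\pi'|+2\rho,\qquad\rho\ge1.$$
Letting $c\to0$ in $c^{-|\pi'|}Q_c$ gives $z_{v'}B\ge0$, so $\sigma=-2$. Thus $t$ occurs in $q_1$ and has the prefix $ij$.

Write $\pi=\pi'\pi_0$ and $\pi_1=(ij)^\rho i$. The twins $ju,jv$ have longest common prefix $jg\pi'$ and longest common suffix $t$. The words in between are $\pi_0g^*$ and $g^*\pi_1$. By (4.2), $g^*\pi_1=g\pi_0$, so $g=g^*$. Also by (4.2), $tjg\pi'$ is a palindrome, so $g\pi'$ ends with the edge $ji$. The rightmost edge of $g$ is outer, hence $|\pi'|>0$. As $\operatorname{lt}\pi'=\operatorname{rt}g=i$, the word $\pi'$ has the prefix $ij$. Therefore $jgj$ is a common palindromic prefix of $ju$ and $jv$. This contradiction proves the Claim. ∎

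*Proof of Theorem 3.2.* Sufficiency is given by Propositions 3.6 and 3.7. For two words, necessity follows from Lemma 4.1 and Propositions 4.2 and 4.3. For three or more words, it follows from Propositions 5.2 and 5.3. ∎

**Remark 5.4.** Theorem 3.2 concerns the existence of circumcenters. We make no claim about convergence of the iterates of the new mappings. Sets that omit $\mathrm{Id}$, and affine combinations of compositions, are not classified here.
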